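# Separating the Linear Component of a Gaussian Multiple-Index Model: A Low-Degree Lower Bound and a Matching Algorithm

Claude

*Autonomous unpublished manuscript*

The multiple-index model of Xia (2008) lets the data split a regression function into a linear component and a function of a few indices. With a fixed number $p$ of covariates and at most three indices, the linear component has a root-$n$ consistent estimator. This article asks how much of that accuracy survives when $n=p^\tau$, $\tau>1$. We assume standard normal covariates, a fixed bounded nonlinear part with geometrically decaying Hermite coefficients, and possibly heteroscedastic errors. The minimax rate is then $(p/n)^{1/2}$. For every such link we give a variational formula for a second rate. Up to an arbitrarily small change in $\tau$, it is a lower bound for all low-degree estimators and is attained in polynomial time. For one index whose nonlinearity begins at order $k\ge4$, it equals $(p/n)^{1/(2k-4)}$ when $\tau<k/2$. For two indices it can equal $(p/n)^{1/3}$, and it can fail to tend to zero. In the last case, half the linear regression vector is asymptotically minimax among low-degree estimators.

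KEY WORDS: Computational lower bound; Cumulant; Dimension reduction; Hermite expansion; Semiparametric model.

## 1. INTRODUCTION

Let $Y$ be a response and $X$ a vector of $p$ covariates. Xia (2008) modeled $\mathrm E(Y|X)$ as a linear component $\gamma_0^\top X$ plus an unknown function of $d$ indices $B^\top X$, and identified $\gamma_0$ by making $\gamma_0^\top X$ uncorrelated with the indices. Unlike the model of Carroll, Fan, Gijbels, and Wand (1997), this one needs no prior division of the covariates. For fixed $p$ and $d\le3$, Xia gave an iterative algorithm that estimates $\gamma_0$ at rate $n^{-1/2}$. The natural improvement would be an algorithm that stays feasible as $p$ grows and has error of order $(p/n)^{1/2}$. We study how nearly this can be achieved.

Take $X\sim N(0,I_p)$ and $\mathrm EY=0$. Collecting all linear terms gives

$$Y=w^\top X+G(B^\top X)+\varepsilon,\qquad \gamma_0=(I-BB^\top)w,\tag{1}$$

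where $B^\top B=I_d$, $\mathrm E(\varepsilon|X)=0$, and $G$ is orthogonal to all affine functions under the normal law. We assume that $|w|\le1$, that the conditional error variance is bounded, and that $G$ is a fixed bounded function with geometrically decaying Hermite coefficients. The sample size is $n=\lceil p^\tau\rceil$ with $\tau>1$. The precise conditions are (C1)–(C5) in the Appendix.

Linear regression estimates $w$ easily, but $\gamma_0$ also involves the overlap $BB^\top w$. A very small overlap can be ignored. A large overlap may help, because $w$ then points partly toward the index space. The difficult overlaps are those too large to ignore and too uninformative to locate the indices. We determine their size for every link in this class.

Computational limits for recovering the index space have been studied intensively. Damian, Pillaud-Vivien, Lee, and Bruna (2024) treated one index. Damian, Lee, and Bruna (2025) treated several, building on the leap exponent of Abbe, Boix-Adserà, and Misiakiewicz (2023); see also Latourelle-Vigeant and Misiakiewicz (2026). These works locate the sample size at which recovery becomes feasible, and their low-degree bounds concern testing. Troiani et al. (2024) analyzed message passing with side information when $n/p$ is fixed. Our question concerns the estimation error of $\gamma_0$, including at sample sizes below the recovery threshold. The leap exponent does not answer it: Example 6.2 has three links with the same leap exponent and with rates $(p/n)^{1/2}$, $(p/n)^{1/3}$, and $1$.

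We say that an estimator has *degree at most $D$* if

$$\hat\gamma=\sum_{S\subseteq\{1,\dots,n\},\ |S|\le D}f_S\{(X_i,Y_i):i\in S\}\tag{2}$$

for some measurable functions $f_S$. This class contains all polynomials of degree $D$ and all U- and V-statistics of order $D$. Related notions were used for testing by Brennan, Bresler, Hopkins, Li, and Schramm (2021) and Kunisky (2024). Our lower bound covers degrees up to a small power of $p$. Such bounds are commonly taken as evidence of computational hardness, but they are not theorems about all polynomial-time algorithms.

Throughout, $|\cdot|$ is the Euclidean or operator norm, and $\|\cdot\|$ is the Frobenius or $L^2$ norm. The $h_\alpha$ are the orthonormal Hermite polynomials. With $\varphi$ the standard normal density, $H_j=(-1)^j\nabla^j\varphi/(\sqrt{j!}\,\varphi)$ is the Hermite tensor of order $j$. For a tensor $T$, $\mathcal M(T)$ is the matrix whose rows are indexed by the first index of $T$. The maximum risk is $\mathcal R(\hat\gamma)=\sup\mathrm E|\hat\gamma-\gamma_0|^2$, taken over $w$, $B$, and the error law, with $G$ held fixed.

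## 2. INITIAL ESTIMATORS

The vector $\hat w=n^{-1}\sum_iY_iX_i$ satisfies $\mathrm E|\hat w-w|^2\le Cp/n$. Because $I-2BB^\top$ is orthogonal, $|\gamma_0-w/2|=|w|/2$ for every $B$. The degree-one estimator $\hat w/2$ therefore has

$$\mathcal R(\hat w/2)\le 1/4+o(1).\tag{3}$$

It makes no use of the nonlinear part. An exhaustive search does much better.

**Proposition 2.1** (Unrestricted estimators). Under (C1)–(C5), $\inf_{\hat\gamma}\mathcal R(\hat\gamma)\asymp p/n$.

The search in the proof examines exponentially many directions. We turn next to an estimator that runs in polynomial time.

## 3. REFINED ESTIMATORS

The algorithm starts with the line through $\hat w$ and repeatedly enlarges it. It then applies the second formula in (1) inside the resulting subspace. Its tuning constants are integers $J,L,N,K_0$ and a threshold $\lambda_0>0$, none of which depends on $p$. Put $K=\lceil\log^2p\rceil$. Split the sample into $O(K)$ batches of equal size, so that every average below uses a new batch.

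*Step 0 (Initializing).* Let $\hat w$ be the average of $YX$ and set $\mathcal W=\mathrm{span}(\hat w)$. Draw $N^*$ uniformly from $\{0,\dots,N-1\}$.

*Step I (Outer loop, performed $N^*$ times).* Let $W$ be an orthonormal basis matrix of $\mathcal W$, and put $P=I-WW^\top$. Draw $\psi=\sum_{|a|\le K}\zeta_ah_a(W^\top X)$ with independent standard normal coefficients $\zeta_a$.

- *Step I.1.* Let $\hat T_1$ be the average of $Y(\psi-\zeta_0)PX$.
- *Step I.2 (Inner loop).* For each $j=2,\dots,J$, draw a uniform unit vector $v_0$. For $l=1,\dots,L$, compute two averages $\hat T_j,\hat T_j'$ of $Y\psi P^{\otimes j}H_j(X)$, and let $v_l$ be $\mathcal M(\hat T_j)\mathcal M(\hat T_j')^\top v_{l-1}$ scaled to unit length.
- *Step I.3.* Add $\hat T_1$ and all the iterates $v_1,\dots,v_L$ to $\mathcal W$.

*Step II (Projection).* For the final $W$ and $2\le j\le K_0$, let $\hat g_j$ be the average of $Y(WW^\top)^{\otimes j}H_j(X)$. Set
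$$\hat\Omega=\sum_{j=2}^{K_0}j\,\mathcal M(\hat g_j)\mathcal M(\hat g_j)^\top .$$
Let $\hat\Pi$ project onto the eigenvectors of $\hat\Omega$ with eigenvalues above $\lambda_0$. The candidate estimate is $(I-\hat\Pi)\hat w$.

*Step III (Aggregation).* Produce $K$ independent candidates. Choose the one that is the center of the smallest ball containing more than half of them. Its projection onto the unit ball is the estimator $\hat\gamma_{\rm alg}$.

Adapting to an estimated subspace goes back to Hristache, Juditsky, Polzehl, and Spokoiny (2001). Growing it by conditional Hermite moments follows Diakonikolas, Iakovidis, Kane, and Zarifis (2025) and Damian et al. (2025), and Step I.2 is a sample-split form of the latter's unfolded U-statistic. The matrix $\hat\Omega$ is a Hermite version of Xia's centered outer product of gradients. Step III is the median device of Nemirovsky and Yudin (1983). Our analysis differs in that it must keep track of directions that are only weakly correlated with the indices.

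## 4. CLASSIFICATION OF LINKS

Let $\Sigma$ be a symmetric $d\times d$ matrix with $0\preceq\Sigma\preceq I$. Let $Z,Z'$ be jointly normal, each $N(0,I_d)$, with cross-covariance $\Sigma$. Define the positive semidefinite matrix
$$\Omega(\Sigma)=\mathrm E\{\nabla G(Z)\nabla G(Z')^\top\}.$$
Then $\Omega(I)$ is the gradient covariance that Xia used for identification. Call $\Sigma$ *$\tau$-stable* if

$$\Sigma\succeq p^{-1/2}I\quad\text{and}\quad(I-\Sigma)^{1/2}\,\Omega(\Sigma)\,(I-\Sigma)^{1/2}\preceq p^{1-\tau}\Sigma .\tag{4}$$

The rate in our main theorems is

$$\rho_p(\tau)=\max\big\{|\Sigma(I-\Sigma)|^{1/2}:\ \Sigma\text{ is }\tau\text{-stable}\big\}.\tag{5}$$

To interpret it, think of $\Sigma=B^\top WW^\top B$, whose eigenvalues $\sigma_i^2$ are the squared canonical correlations between the indices and $W^\top X$. The second inequality in (4) says that another regression step will not increase these correlations. It resembles the fixed-point condition of state evolution (Troiani et al. 2024). The floor $p^{-1/2}$ accounts for statistics of higher order; the same scale occurs in tensor principal component analysis (Anandkumar, Deng, Ge, and Mobahi 2017). If $w$ is the $i$th canonical direction in $\mathcal W$, the part of $\gamma_0$ outside $\mathcal W$ has length $\sigma_i(1-\sigma_i^2)^{1/2}$.

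The function $\rho_p$ is nonincreasing. Since $\Omega(\Sigma)\preceq\Omega(I)$, the matrix $(1-cp^{1-\tau})I$ is stable for small $c>0$. Hence

$$c\,p^{(1-\tau)/2}\le\rho_p(\tau)\le1/2.\tag{6}$$

Let $V$ be a subspace of $\mathbb R^d$ with projector $\Pi$, and expand $G$ in Hermite polynomials in a basis adapted to $V$. Call $V$ *$\tau$-closed* if no term has its degree in the $V^\perp$ coordinates in the interval $[1,2\tau)$. Call $V$ *deficient* if $\mathrm E\{G(Z)|\Pi Z\}$ is constant along some nonzero vector of $V$.

**Proposition 4.1** (Three kinds of links). Assume (C3) and (C4), and let $\tau>1$ with $2\tau$ not an integer.

(I) If $\mathbb R^d$ is the only closed subspace, then $\rho_p(\tau)\asymp p^{(1-\tau)/2}$.

(II) If there are other closed subspaces and none is deficient, then $\rho_p(\tau)\to0$ and $\rho_p(\tau)\ge\{1-o(1)\}p^{-1/4}$.

(III) If some closed subspace is deficient, then $\rho_p(\tau)=1/2$ for all large $p$.

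In cases (I) and (II), every limit point of stable matrices as $p\to\infty$ is the projector onto a closed subspace.

## 5. ASYMPTOTICS

The proofs of the following results are in the Appendix.

**Theorem 5.1** (Lower bound). Assume (C1)–(C5) and let $\tau''>\tau$. There is $c>0$ such that, uniformly over estimators of degree at most $p^c$,
$$\mathcal R(\hat\gamma)\ge\{1-o(1)\}\,\rho_p(\tau'')^2 .$$
This holds even if $G$ and $w$ are known.

**Theorem 5.2** (Upper bound). Assume (C1)–(C5) and let $1<\tau'<\tau$. With tuning constants depending only on $G,\tau,\tau'$, the estimator $\hat\gamma_{\rm alg}$ is computable in time polynomial in $p$ and
$$\mathcal R(\hat\gamma_{\rm alg})\le C\rho_p(\tau')^2 .$$

*Remark 5.1.* The algorithm uses $G$ only through its tuning constants. It involves normalizations and eigenvectors, as does Xia's algorithm, and we do not claim that either has the form (2).

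*Remark 5.2.* The least favorable errors in Theorem 5.1 have normal tails, so the bound is not caused by weak moment conditions. Their law depends on $X$, as Xia's model permits. For errors independent of $X$, transforming the response can reveal additional information (Damian et al. 2024), and we make no lower bound claim for that submodel.

Closedness depends on $\tau$ only through $\lceil2\tau\rceil$. The two theorems, Proposition 4.1, and (3) therefore give the following criterion.

**Corollary 5.1** (Consistency). Assume (C1)–(C5), with $2\tau$ not an integer. If no $\tau$-closed subspace is deficient, then $\mathcal R(\hat\gamma_{\rm alg})\to0$ for suitable tuning constants. Otherwise there is $c>0$ such that, for $1\le D\le p^c$, the minimax risk among estimators of degree at most $D$ tends to $1/4$, and $\hat w/2$ attains this limit.

## 6. EXAMPLES

Write $r=p^{1-\tau}\sim p/n$. Each link below is understood to be centered and scaled so that $|G|\le1$. By Proposition 2.1, the unrestricted minimax rate is $r^{1/2}$ in every example.

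**Example 6.1** (One index). Let $d=1$, and let $k\ge2$ be the order of the first nonzero Hermite coefficient of $G$. Then $\Omega(x)\asymp x^{k-1}$ on $[0,1]$. Up to constants, the second condition in (4) reads $1-x\le r$ when $x\ge1/2$, and $x^{k-2}\le r$ when $x<1/2$. The latter is compatible with $x\ge p^{-1/2}$ if $\tau<k/2$, and is not if $\tau>k/2$. Thus

$$\rho_p(\tau)\asymp\begin{cases}(p/n)^{1/(2k-4)},&1<\tau<k/2,\\ (p/n)^{1/2},&\tau>k/2.\end{cases}$$

For $k\le3$ the exponent is the statistically optimal one. For $k\ge4$ it is not, and the rate drops from $p^{-1/4}$ to $p^{-(k-2)/4}$ as $\tau$ crosses $k/2$. An example with $k=4$ is $\cos u-\frac14e^{3/2}\cos2u$. The power $k-2$ also appears in the initialization condition for tensor power iteration (Richard and Montanari 2014; Huang, Huang, Yang, and Cheng 2022).

**Example 6.2** (Equal leaps and different rates). The function $f(u)=\sin u-\frac12e^{3/2}\sin2u$ is odd, and its Hermite expansion starts at order 3. All three links below have information leap exponent 3. Let $1<\tau<3/2$.

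| Link | Order of $\rho_p(\tau)$ |
|---|---|
| $f(u_1)$ | $(p/n)^{1/2}$ |
| $f(u_2)+f(u_1)\sin u_2$ | $(p/n)^{1/3}$ |
| $f(u_2)+f(u_2)\sin u_1$ | $1$ |

The first row follows from Example 6.1. In the third row the $u_1$ axis is closed and deficient.

Consider the second row. The term $h_3(u_2)$ forces any closed line to be an axis, and the term $h_3(u_1)h_1(u_2)$ excludes the $u_1$ axis. No closed subspace is deficient, so stable matrices approach $I$, $\mathrm{diag}(0,1)$, or $0$.

Near $I$, (4) gives $|I-\Sigma|\le Cr$. Near $\mathrm{diag}(0,1)$, the coefficients of the two terms just named stay away from zero in the eigenbasis of $\Sigma$. The diagonal of (4) then gives $\sigma_1^4\le Cr\sigma_1^2$ and $1-\sigma_2^2\le Cr$. In both cases $|\Sigma(I-\Sigma)|\le Cr$.

Near $0$, (4) implies $\Omega(\Sigma)\preceq2r\Sigma$. The quadratic and cubic parts of $\partial G/\partial u_2$ are nonzero multiples of $h_2(u_2)$ and $h_3(u_1)$, and every degree contributes nonnegatively to $\Omega(\Sigma)_{22}$. Therefore
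$$\Sigma_{22}^2+\Sigma_{11}^3\le Cr\Sigma_{22},$$
which gives $\Sigma_{22}\le Cr$ and $\Sigma_{11}\le Cr^{2/3}$. Conversely, for $\Sigma=\mathrm{diag}(cr^{2/3},cr)$ we have $\Omega(\Sigma)_{11}\le C\Sigma_{11}^2\Sigma_{22}$ and $\Omega(\Sigma)_{22}\le C(\Sigma_{22}^2+\Sigma_{11}^3)$. This matrix is stable for small $c$, so $\rho_p(\tau)\asymp r^{1/3}$.

**Example 6.3** (A pure interaction). Let $G(u)=\sin u_1\cdots\sin u_d$ with $d\ge4$. A coordinate axis is closed and deficient whenever $\tau<(d-1)/2$. Throughout this range, no low-degree estimator has a smaller limiting maximum risk than $\hat w/2$.

## 7. CONCLUSION

In the Gaussian model studied here, the linear component always has minimax rate $(p/n)^{1/2}$. Formula (5) describes, up to an arbitrarily small change in $\tau$, both the limit for low-degree estimators and the accuracy of a polynomial-time algorithm. Depending on the link, separating the linear component can cost nothing in the exponent, can change the exponent, or can make consistency impossible for low-degree estimators. Non-Gaussian designs, unbounded nonlinear parts, and independent errors remain to be studied.

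## APPENDIX: ASSUMPTIONS AND PROOFS

(C1) (Design) $X\sim N(0,I_p)$, $B^\top B=I_d$, and $|w|\le1$.

(C2) (Errors) $\mathrm E(\varepsilon|X)=0$ and $\mathrm E(\varepsilon^2|X)\le2\pi$. Any larger constant may replace $2\pi$.

(C3) (Link) $d$ and $G$ are fixed, $|G|\le1$, and $G=\sum_{|\alpha|\ge2}c_\alpha h_\alpha$ with $\sum_{|\alpha|=j}c_\alpha^2\le C\omega^j$ for some $\omega\in(0,1)$.

(C4) (Nonlinear dimension) $\Omega(I)$ is nonsingular.

(C5) (Sample) There are $n=\lceil p^\tau\rceil$ independent observations from (1), where $\tau>1$ is fixed and $p\to\infty$.

Constants may depend on $G$ and on the fixed exponents, and $p$ is taken large. Put $g_j=\mathrm E\{G(Z)H_j(Z)\}$. For a matrix $A$ with $d$ columns, define
$$\Psi(A)=\sum_{j=2}^{K_0}j\,\mathcal M(A^{\otimes j}g_j)\mathcal M(A^{\otimes j}g_j)^\top .$$
This map is Lipschitz on $\{|A|\le1\}$, and $\Psi(BA)=B\Psi(A)B^\top$ for $d\times d$ matrices $A$. As $K_0\to\infty$, $\Psi(\Pi)\to\Pi\Omega(\Pi)\Pi$ uniformly over projectors $\Pi$. The limit is the gradient covariance of $\mathrm E\{G(Z)|\Pi Z\}$.

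Given $\Sigma$, we use its eigenbasis as coordinates on $\mathbb R^d$, and $c_\alpha$ refers to that basis. Write the eigenvalues as $\sigma_i^2=1-s_i^2$, let $\delta_i$ be the $i$th unit multi-index, and put
$$\mathcal E_\beta(\Sigma)=\sum_{\alpha\ge\beta}c_\alpha^2\binom\alpha\beta s^{2\beta}\sigma^{2(\alpha-\beta)},\qquad\text{so that}\quad\sum_\beta\mathcal E_\beta\le1 .$$
The diagonal entries of $(I-\Sigma)^{1/2}\Omega(\Sigma)(I-\Sigma)^{1/2}$ are the $\mathcal E_{\delta_i}$. A positive semidefinite matrix is bounded by $d$ times its diagonal. Thus, when $\Sigma\succeq p^{-1/2}I$,

$$\mathcal E_{\delta_i}\le p^{1-\tau}\sigma_i^2/d\ \ \forall i\quad\Longrightarrow\quad\Sigma\text{ is }\tau\text{-stable}\quad\Longrightarrow\quad\mathcal E_{\delta_i}\le p^{1-\tau}\sigma_i^2\ \ \forall i.\tag{A.1}$$

**Lemma A.1.** Let $\Sigma$ be $\tau$-stable and put $\mu_\beta=p^{-\tau}+\sum_{\alpha\ge\beta}c_\alpha^2s^{2\beta}\sigma^{2(\alpha-\beta)}$. Then $\mu_\beta\le2$, and
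$$\sigma_i^2\mu_\beta\le\mu_{\beta-\delta_i}\ \ (\beta_i\ge1),\qquad\mu_{\delta_i}\le2p^{1-\tau}\sigma_i^2,\qquad\mu_\beta\le2p^{|\beta|/2-\tau}\ \ (|\beta|\ge2).$$

*Proof.* The bound $\mu_\beta\le2$ is clear. The first displayed inequality holds term by term, and the second follows from (A.1). For the third, choose $i$ in the support of $\beta$ with the smallest $\sigma_i$. Iterating the first inequality gives $\sigma^{2(\beta-\delta_i)}\mu_\beta\le\mu_{\delta_i}$, while $\sigma^{2(\beta-\delta_i)}\ge\sigma_i^2p^{-(|\beta|-2)/2}$. ∎

### Proof of Proposition 2.1

Fixing $B$ and taking $w\perp B$ with standard normal errors gives a linear regression with $p-d$ coefficients in the unit ball. Its minimax risk is at least $cp/n$.

For the upper bound, choose $K_0$ with $\Psi(I)$ nonsingular. Take a net of the unit sphere with a sufficiently small fixed mesh and at most $e^{Cp}$ points. For $v$ in the net and $2\le j\le K_0$, the variable $Yh_j(v^\top X)$ has bounded variance and mean $\langle B^{\otimes j}g_j,v^{\otimes j}\rangle$. By Chebyshev's and Hoeffding's inequalities, medians of $C'p$ group means estimate all these means within $C(p/n)^{1/2}$ with probability at least $1-e^{-p}$.

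Let $\tilde B$, with orthonormal columns, minimize the largest discrepancy from these estimates. By polarization and the net argument, $\tilde B^{\otimes j}g_j-B^{\otimes j}g_j$ has norm $O\{(p/n)^{1/2}\}$ as a multilinear form. It is supported on a space of dimension at most $2d$, so its Frobenius norm has the same order. So does $|\tilde B\Psi(I)\tilde B^\top-B\Psi(I)B^\top|$, and hence, by the Davis–Kahan inequality, so does $|\tilde B\tilde B^\top-BB^\top|$. The projection of $(I-\tilde B\tilde B^\top)\hat w$ onto the unit ball has risk $O(p/n)$. ∎

### Proof of Proposition 4.1

Let $V\ne\mathbb R^d$ be closed, and put $k=\lceil2\tau\rceil>2\tau$. Set $\sigma_i^2=p^{-1/2}$ on $V^\perp$ and $\sigma_i^2=1$ on $V$. Then $\mathcal E_{\delta_i}\le Cp^{-(k-1)/2}$ on $V^\perp$ and $\mathcal E_{\delta_i}=0$ on $V$. By (A.1), $\Sigma$ is stable, which gives the lower bound in (II).

If a closed $V$ is deficient, then $V\ne\mathbb R^d$ by (C4). Let coordinate 1 be its constant direction, and change $\sigma_1^2$ to $1/2$. Every term with $\alpha_1\ge1$ has degree at least $k$ in $V^\perp$, so $\mathcal E_{\delta_1}\le Cp^{-k/2}$. The matrix remains stable, which proves (III).

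Now suppose that no closed subspace is deficient. Take stable matrices whose eigenvalues and eigenbases converge as $p\to\infty$. By Lemma A.1, the limit satisfies
$$c_\alpha s^\beta\sigma^{\alpha-\beta}=0\qquad\text{whenever }\beta\le\alpha\text{ and }1\le|\beta|<2\tau .$$
Let $V$ be the range of the limit. Taking $\beta$ to be the $V^\perp$ part of $\alpha$ shows that $V$ is closed. If $0<\sigma_i<1$, taking $\beta=\delta_i$ shows that no term supported in $V$ involves coordinate $i$, so $V$ would be deficient. The limit is therefore a projector, and $\rho_p(\tau)\to0$.

In case (I) the limit is $I$. Then $\Omega(\Sigma)\succeq cI$ for all stable $\Sigma$, and (4) gives $|I-\Sigma|\le Cp^{1-\tau}$. Together with (6), this proves (I). ∎

### Proof of Theorem 5.1

The next lemma adapts the Jensen and cumulant argument of Schramm and Wein (2022) to the class (2).

**Lemma A.2.** Let $\theta$ have a finitely supported prior. Given $\theta$, let $n$ observations be independent with law $(1+\Delta_\theta)\mathbb Q$, where $|\Delta_\theta|\le1/2$ and $\int\Delta_\theta\,d\mathbb Q=0$. For real $x=x(\theta)$, let $\kappa_m(z_1,\dots,z_m)$ be the joint cumulant of $x,\Delta_\theta(z_1),\dots,\Delta_\theta(z_m)$ under the prior. Then every real $f$ of degree at most $D$ satisfies
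$$\mathrm E(f-x)^2\ge\mathrm Ex^2-\sum_{m=0}^D\binom nm4^m\|\kappa_m\|^2_{L^2(\mathbb Q^m)}.$$

*Proof.* We may assume $\mathrm Ef^2<\infty$, so that $f\in L^2(\mathbb Q^n)$. Mixed differences of $f$ in any $D+1$ observations vanish. Its Hoeffding decomposition under $\mathbb Q^n$ is therefore $f=\sum_{|S|\le D}f_S$, where each $f_S$ now integrates to zero in each of its arguments.

Draw $z_1,\dots,z_n$ from $\mathbb Q$, independently of $\theta$. Generate the sample by keeping each $z_i$ with probability $1/2$, and otherwise replacing it by a draw from $(1+2\Delta_\theta)\mathbb Q$. Then $\mathrm E(f|z_1,\dots,z_n)=\sum_A2^{-|A|}\bar f_A$, where
$$\bar f_A=\sum_{S\supseteq A}\int f_S\ \mathrm E\Big\{\prod_{i\in S\setminus A}\Delta_\theta(z_i)\Big\}\,d\mathbb Q^{S\setminus A}.$$
The $\bar f_A$ are orthogonal, so Jensen's inequality gives $\mathrm Ef^2\ge\sum_A4^{-|A|}\|\bar f_A\|^2$. The moment–cumulant identity
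$$\mathrm E\Big\{x\prod_{i\in S}\Delta_\theta(z_i)\Big\}=\sum_{A\subseteq S}\kappa_{|A|}(z_A)\,\mathrm E\prod_{i\in S\setminus A}\Delta_\theta(z_i)$$
gives $\mathrm E(xf)=\sum_{|A|\le D}\langle\bar f_A,\kappa_{|A|}\rangle$. By the Cauchy–Schwarz inequality, $\{\mathrm E(xf)\}^2$ is at most $\mathrm Ef^2$ times the sum in the statement. Expanding $\mathrm E(f-x)^2$ completes the proof. ∎

*Step 1: The prior.* Let $\Sigma$ attain $\rho_p(\tau'')$, with $\sigma_1s_1=\rho_p(\tau'')$. Let $\mu_\beta$ be as in Lemma A.1 at level $\tau''$, and write $\tau''=\tau+3\eta$. Then

$$n\mu_{\delta_i}\le p^{1-2\eta}\sigma_i^2,\qquad n\mu_\beta\le p^{|\beta|/2-2\eta}\quad(|\beta|\ge2).\tag{A.2}$$

Choose disjoint blocks $I_1,\dots,I_d\subset\{d+1,\dots,p\}$ of size $q=\lfloor p/d\rfloor-1$, and independent uniform signs $\theta_u$. With $e_u$ the coordinate vectors, let $w=e_1$ and let $B_\theta$ have columns
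$$b_i=\sigma_ie_i+s_iq^{-1/2}\sum_{u\in I_i}\theta_ue_u .$$
Put $R=Y-w^\top X$. Under $\mathbb Q$, let $X\sim N(0,I_p)$ and $R\sim N(0,2\pi)$ be independent. Take
$$\Delta_\theta=\tfrac12\,\mathrm{sign}(R)\,G(B_\theta^\top X).$$
Under $(1+\Delta_\theta)\mathbb Q$, $X$ is standard normal, $\mathrm E(R|X)=G(B_\theta^\top X)$, and $\mathrm E(R^2|X)=2\pi$. Hence (C1) and (C2) hold.

For $o\in I_1$, coordinate $o$ of $\gamma_0$ is $-\sigma_1s_1q^{-1/2}\theta_o$. Summing over these $q$ coordinates, it suffices to show that the sum in Lemma A.2 is $o(1)$ for $x=\theta_o$. Note that $\kappa_0=0$.

*Step 2: Expansion in the signs.* For a unit vector $b$, we have $h_k(b^\top X)=\sum_{|a|=k}(k!/a!)^{1/2}b^ah_a(X)$. The columns $b_i$ have disjoint supports, so
$$G(B_\theta^\top X)=\sum_F\theta^F\phi_F(X),\qquad\theta^F=\prod_{u\in F}\theta_u .$$
Here $\phi_F$ collects the Hermite terms for which $F$ is the set of block coordinates of odd degree. The $\phi_F$ are orthogonal, and
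$$\lambda_F:=\|\phi_F\|^2=\sum_\alpha c_\alpha^2\,\mathrm{pr}_\alpha(F).$$
To define $\mathrm{pr}_\alpha(F)$, throw $\alpha_i$ independent balls of each color $i$. A ball of color $i$ is discarded with probability $\sigma_i^2$ and otherwise lands uniformly in $I_i$. Then $\mathrm{pr}_\alpha(F)$ is the probability that $F$ is the set of sites holding an odd number of balls.

Let $F$ be nonempty and of type $\beta=(|F\cap I_i|)_i$. A union bound over the choice of one ball at each site of $F$ gives, for $\alpha\ge\beta$,
$$\mathrm{pr}_\alpha(F)\le(|\alpha|/q)^{|F|}s^{2\beta}\prod_i\pi_i(\alpha_i-\beta_i),$$
where $\pi_i(k)$ is the probability that $k$ balls of color $i$ leave every site even. With $\bar\theta$ the mean of $q$ independent signs, the Minkowski and Khintchine inequalities give
$$\pi_i(k)=\mathrm E(\sigma_i^2+s_i^2\bar\theta)^k\le\{\sigma_i^2+(k/q)^{1/2}\}^k .$$

Let $k\le K=\lceil\log^2p\rceil$. The last bound is at most $2\sigma_i^{2k}$ if $\sigma_i^2\ge p^{-1/4}$. It is at most $C\sigma_i^{2k}$ if $k\le8\tau''$, because $\sigma_i^2\ge p^{-1/2}$. In the remaining case it is at most $(2p^{-1/4})^k\le p^{-\tau''}$. The terms with $|\alpha|\le K$ thus contribute at most $C(K/q)^{|F|}\mu_\beta$ to $\lambda_F$. By (C3), the others contribute at most
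$$Cq^{-|F|}\sum_{j>K}\omega^jj^{|F|}\le p^{-\tau''}(C|F|/q)^{|F|}.$$
Consequently,

$$\lambda_F\le\{C(K+|F|)/p\}^{|F|}\mu_\beta .\tag{A.3}$$

Since $\mathrm{pr}_\alpha(F)=0$ when $|F|>|\alpha|$, we also have

$$\sum_F\lambda_F\,\omega^{-|F|/2}\le C.\tag{A.4}$$

*Step 3: Reduction to hypergraphs.* Multilinearity and orthogonality give
$$4^m\|\kappa_m\|^2=\sum_{F_1,\dots,F_m}\mathrm{cum}(\theta_o,\theta^{F_1},\dots,\theta^{F_m})^2\prod_l\lambda_{F_l}.$$
Sums of this kind also arise in tensor principal component analysis (Fu and Sohn 2026). Here edges of all sizes occur together.

Call $(F_1,\dots,F_m)$ *admissible* if the $F_l$ are nonempty, they form a connected hypergraph containing $o$, and every vertex other than $o$ lies in at least two of them. A cumulant vanishes when its arguments split into two independent groups, and also when flipping one sign reverses it. So only admissible lists contribute. By the partition formula, each cumulant has absolute value at most $(m+1)^{m+1}\le(2D)^{2m}$. It remains to prove that

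$$\sum_{m=1}^D(2D)^{4m}\sum_{\rm admissible}\ \prod_{l=1}^m(n\lambda_{F_l})=o(1).\tag{A.5}$$

Put $t=\sum_l|F_l|$. By (A.4), lists with $t>mK$ contribute at most $\sum_{m\ge1}(CD^4n\omega^{K/2})^m$, which is $o(1)$ for $D\le p$. We may therefore suppose $t\le DK$.

*Step 4: Pruning.* For an admissible list with types $\beta_1,\dots,\beta_m$ and $v$ vertices other than $o$, define
$$U=p^{v-t}\prod_l(n\mu_{\beta_l}).$$
We claim that $U\le p^{-\nu t}$, where $\nu=\min\{1/4,\eta/(3\tau)\}$. The proof is by induction on $t$.

Suppose first that no edge is a singleton. Since $2v\le t$, we have $U\le\prod_ln\mu_{\beta_l}p^{-|F_l|/2}$. If $|F_l|\le6\tau$, the $l$th factor is at most $p^{-2\eta}\le p^{-\nu|F_l|}$ by (A.2). Otherwise it is at most $2np^{-|F_l|/2}\le p^{-|F_l|/4}$.

Suppose next that some edge is $\{u\}$, with $u\in I_i$. There are three cases.

(a) If $m=1$, then $u=o$ and $U=n\mu_{\delta_i}/p\le p^{-2\eta}$.

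(b) If $m\ge2$ and either $u=o$ or $u$ lies in at least three edges, delete this edge. The new list is admissible, and its weight $U'$ satisfies $U=U'n\mu_{\delta_i}/p\le p^{-2\eta}U'$.

(c) Otherwise $u\ne o$ lies in exactly one other edge $F$, of type $\beta$, and $|F|\ge2$ by connectedness. Delete $\{u\}$ and remove $u$ from $F$. The new list is admissible, and Lemma A.1 and (A.2) give
$$\frac U{U'}=\frac{n\mu_{\delta_i}}p\cdot\frac{\mu_\beta}{\mu_{\beta-\delta_i}}\le p^{-2\eta}\,\frac{\sigma_i^2\mu_\beta}{\mu_{\beta-\delta_i}}\le p^{-2\eta}.$$

Each deletion reduces $t$ by 1 or 2, and $\nu\le\eta$. This proves the claim.

*Step 5: Summation.* The pattern of a list is obtained by relabeling its vertices other than $o$ as $1,\dots,v$ and recording their blocks. For given $t$ there are at most $2^t(t+1)^td^t$ patterns, and each arises from at most $p^v$ lists. By (A.3), Step 4, and $m\le t\le DK$, the remaining part of (A.5) is at most
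$$\sum_{t\ge1}(CD^6K^2p^{-\nu})^t .$$
This is $o(1)$ for $D\le p^{\nu/7}$. ∎

### Proof of Theorem 5.2

Because $\rho_p$ is nonincreasing, we may increase $\tau'$ so that $2\tau'$ is not an integer and $\eta=(\tau-\tau')/3\in(0,1)$. Write $\rho=\rho_p(\tau')$. In case (III) of Proposition 4.1 the assertion is trivial, since the loss is at most 4. Assume therefore that no $\tau'$-closed subspace is deficient, so that $\rho\to0$.

The projectors onto closed subspaces form a compact set. On it, $\Pi\Omega(\Pi)\Pi\succeq4\lambda_0\Pi$ for some $\lambda_0>0$. Choose $K_0$ so that

$$\Psi(\Pi)\succeq2\lambda_0\Pi\quad\text{for all projectors }\Pi\text{ in a neighborhood of this set}.\tag{A.6}$$

Take $J=\lceil2\tau\rceil$, $L=\lceil2/\eta\rceil$, and $N=4\lceil21d\tau/\eta\rceil$. The dimension of $\mathcal W$ and the tensor orders are bounded, so the running time is polynomial. Below, $\ell$ denotes a power of $\log p$ that may change at each occurrence. "With high probability" means with probability $1-o(1)$, uniformly over the model and conditionally on earlier steps.

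*Step 1: Settled subspaces.* Given $\mathcal W$, put $\Sigma=B^\top WW^\top B$ and $\Sigma_*=\Sigma+p^{-1/2}(I-\Sigma)$. The eigenvalues of $\Sigma_*$ are $\sigma_{*i}^2\ge p^{-1/2}$. Call $\mathcal W$ *settled* if

$$\mathcal E_{\delta_i}(\Sigma)\le p^{1-\tau+2\eta}\sigma_{*i}^2\quad\text{for all }i,\tag{A.7}$$

$$\mathcal E_\beta(\Sigma)\le p^{|\beta|/2-\tau+2\eta}\quad\text{for }2\le|\beta|\le J.\tag{A.8}$$

Expanding the powers of $\sigma_{*i}^2=\sigma_i^2+p^{-1/2}s_i^2$ gives
$$\mathcal E_{\delta_i}(\Sigma_*)=(1-p^{-1/2})\sum_\beta(\beta_i+1)p^{-|\beta|/2}\mathcal E_{\beta+\delta_i}(\Sigma).$$
For a settled subspace, the terms with $1\le|\beta|<J$ total at most $Cp^{1/2-\tau+2\eta}$. Those with $|\beta|\ge J$ total at most $Cp^{-\tau}$. Hence $\mathcal E_{\delta_i}(\Sigma_*)\le Cp^{1-\tau+2\eta}\sigma_{*i}^2$, and $\Sigma_*$ is $\tau'$-stable by (A.1). In particular, $\min(\sigma_i,s_i)\le2\rho$ for every $i$.

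*Step 2: A settled subspace gives a good candidate.* Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalues above $1/2$. By Step 1, $|WW^\top B-B\Pi|\le C\rho$. By the last assertion of Proposition 4.1, (A.6) applies to $\Pi$.

The tensor $\hat g_j$ has mean $(WW^\top B)^{\otimes j}g_j$ and mean squared error at most $\ell/n$. By (6), with high probability $|\hat\Omega-B\Psi(\Pi)B^\top|\le C\rho$. The Davis–Kahan inequality then gives $|\hat\Pi-B\Pi B^\top|\le C\rho$. Now
$$(I-\hat\Pi)\hat w-\gamma_0=(I-BB^\top)(\hat w-w)+B(I-\Pi)B^\top\hat w+(B\Pi B^\top-\hat\Pi)\hat w .$$
Since $\hat w\in\mathcal W$, the middle term has length at most $2\rho|\hat w|$. The event $|\hat w-w|\le\rho$ has probability $1-o(1)$ by (6). On these events the candidate is within $C\rho$ of $\gamma_0$.

*Step 3: Moments in one outer round.* Condition on $\mathcal W$. With high probability $\|\psi\|\le\ell$. Given $\psi$, let $T_j=\mathrm E\hat T_j$. The term $w^\top X$ contributes nothing to $T_j$. Gaussian integration by parts gives
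$$T_j=(j!)^{-1/2}(PB)^{\otimes j}\,\mathrm E\{\psi\nabla^jG(B^\top X)\},$$
and therefore

$$\mathcal M(T_j)=PBS_j\quad\text{with }|S_j|\le\ell.\tag{A.9}$$

Let $b_i$ be the columns of $B$ in the eigenbasis of $\Sigma$. The vectors $\bar b_i=Pb_i/s_i$, for $s_i>0$, are orthonormal. The Hermite addition formula gives
$$G(B^\top X)=\sum_\beta G_\beta(W^\top X)\prod_ih_{\beta_i}(\bar b_i^\top X),\qquad\|G_\beta\|^2=\mathcal E_\beta,\quad\mathrm EG_{\delta_i}=0 .$$
Thus $\bar b_i^\top T_1=\langle\psi,G_{\delta_i}\rangle$ and $\|T_j\|^2=\sum_{|\beta|=j}\langle\psi,G_\beta\rangle^2$. Over the draw of $\psi$, $\langle\psi,G_\beta\rangle$ is centered normal with variance at least $\mathcal E_\beta-C\omega^K$. For any $\beta$ violating (A.7) or (A.8), it follows that with high probability

$$\langle\psi,G_\beta\rangle^2\ge\mathcal E_\beta/\ell.\tag{A.10}$$

For a fixed tensor $A$, the polynomial $f=\psi\langle A,P^{\otimes j}H_j(X)\rangle$ has degree at most $K+j$. Also $\|f\|\le\|\psi\|\,\|A\|$, because $W^\top X$ and $PX$ are independent. The Hermite recurrence gives $\|(w^\top X)f\|^2\le CK\|f\|^2$. Since $\mathrm E(Y^2|X)\le C\{1+(w^\top X)^2\}$, we obtain

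$$\mathrm E\langle A,\hat T_j-T_j\rangle^2\le\ell p^{-\tau}\|A\|^2.\tag{A.11}$$

The same argument, with $\psi-\zeta_0$ in place of $\psi$, covers $j=1$.

*Step 4: An unsettled round makes progress.* With $\iota=p^{-3\tau}$, define
$$\Phi=\log\det(\Sigma+\iota I)-\log\det(I-\Sigma+\iota I).$$
Both terms, with their signs, are nondecreasing as $\mathcal W$ grows. The range of $\Phi$ has length at most $7d\tau\log p$. We show that a round starting from an unsettled subspace increases $\Phi$ by at least $(\eta/3)\log p$ with high probability. Let $\Sigma'$ be the value of $\Sigma$ after the round. We use the fact that $0\prec M\preceq M'$ implies $\det M'/\det M\ge a^\top M'a/a^\top Ma$ for every $a\ne0$.

Call a vector *useful* if it equals $PBa+\xi$ with
$$|a|\le\ell,\qquad|PBa|\ge p^{-\tau},\qquad|\xi|\le p^{-\eta/4}|PBa| .$$
Adding a useful vector gives the required increase. Indeed, $a^\top(I-\Sigma)a=|PBa|^2$, whereas
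$$a^\top(I-\Sigma'+\iota I)a\le|\xi|^2+\iota\ell\le2p^{-\eta/2}|PBa|^2 .$$

*Suppose that (A.7) fails at $i$.* Put $\xi=\hat T_1-T_1$. By (A.10) and (A.11), with high probability
$$(\bar b_i^\top T_1)^2\ge p^{1-\tau+2\eta}\sigma_{*i}^2/\ell,\qquad|\xi|^2\le\ell p^{1-\tau},\qquad(\bar b_i^\top\xi)^2\le\ell p^{-\tau}.$$
If $|T_1|^2\ge p^{1-\tau+\eta}$, then $\hat T_1$ is useful by (A.9). Otherwise $\sigma_{*i}^2\le\ell p^{-\eta}$, so $s_i^2\ge1/2$. Moreover, $|\hat T_1|^2\le4p^{1-\tau+\eta}$ and $|\bar b_i^\top\hat T_1|\ge|\bar b_i^\top T_1|/2$. Because $\hat T_1\perp\mathcal W$,
$$\Sigma'_{ii}\ge s_i^2(\bar b_i^\top\hat T_1)^2/|\hat T_1|^2\ge p^\eta\sigma_{*i}^2/\ell .$$
As $\Sigma_{ii}+\iota\le2\sigma_{*i}^2$, the first determinant in $\Phi$ supplies the increase.

*Suppose that (A.8) fails at order $j$.* Put $M=\mathcal M(T_j)$ and $\lambda=|M|^2$. The rank of $M$ is at most $d$, so (A.10) gives $\lambda\ge p^{j/2-\tau+2\eta}/\ell$. Before normalization, an inner step sends a unit vector $v$ to $MM^\top v+\xi$, where
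$$\xi=\Xi M^\top v+M\Xi'^\top v+\Xi\,\Xi'^\top v$$
and $\Xi,\Xi'$ are the independent errors of the two unfolded averages. By (A.11), every fixed unit vector $z$ satisfies
$$\mathrm E(z^\top\xi)^2\le\ell(\lambda p^{-\tau}+p^{j-1-2\tau})\le\ell p^{-1-2\eta}\lambda^2 .$$
Apply this to a leading eigenvector $z$ of $MM^\top$, and also sum it over an orthonormal basis. With high probability, all $L$ steps have
$$|z^\top\xi|\le\ell p^{-1/2-\eta}\lambda,\qquad|\xi|\le\ell p^{-\eta}\lambda,$$
and the starting vector has $|z^\top v_0|\ge p^{-1/2}/\log p$.

If $|MM^\top v|\ge p^{-\eta/2}\lambda$ at some step, the output of that step is useful by (A.9). Otherwise the step multiplies $|z^\top v|$ by at least $p^{\eta/2}/4$. This cannot happen $L$ times in succession, because $|z^\top v|\le1$ and $L\eta\ge2$. So a useful vector is added.

*Step 5: Conclusion.* Imagine running all $N$ rounds. By Step 4, with high probability at most $21d\tau/\eta\le N/4$ of them start from an unsettled subspace. The subspace after $N^*$ rounds is thus settled with probability at least $3/4-o(1)$. By Step 2, each candidate is within $C\rho$ of $\gamma_0$ with probability at least $2/3$.

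By Hoeffding's inequality, more than half of the $K$ candidates have this property except with probability $e^{-cK}$. In that case the ball chosen in Step III has radius at most $2C\rho$ and contains one of these candidates, so its center is within $3C\rho$ of $\gamma_0$. Projection onto the unit ball does not increase the error. Hence
$$\mathcal R(\hat\gamma_{\rm alg})\le9C^2\rho^2+4e^{-cK},$$
and the last term is $o(\rho^2)$ by (6). ∎
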